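# A Short Proof of the Excess Risk Bound for Deep Pessimistic Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Jiao, Shen, Yang and Lu (2024) bound the excess risk of adversarial offline reinforcement learning with ReLU policies, ReLU critics and $\mathcal C$-mixing data. This paper derives their main bound from three short lemmas, with the same network size, rate, logarithmic factor and dimension prefactor. Every critic that satisfies the Bellman constraint estimates the same number, namely the return gap between the behavior policy and the candidate policy. Comparing both risks with this number removes the need for critic approximation and operator perturbation. Dependence is handled directly from the definition of mixing. The original statement leaves the mixing seminorm unspecified, and an example shows that it then fails. The condition imposed here holds automatically in the case treated by the original proof.

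## 1 Introduction

Offline reinforcement learning (RL) selects a policy from a fixed dataset that may cover only part of the state-action space. Pessimistic methods score each policy by the least favorable value function consistent with the data. Wu et al. (2024, Theorem 4.1) analyze such a method with deep networks and $n$ dependent samples. For smoothness $\zeta$, dimension $d$ and Bellman tolerance $\epsilon$, their excess risk bound has order $n^{-\zeta^*/(d+2\zeta^*)}+\sqrt\epsilon$ up to logarithms, where $\zeta^*=\zeta(1\wedge\zeta)$.

Their proof uses sixteen lemmas. Much of it tracks how the set of feasible critics changes with the function class, the sample and the policy. The proof below never compares two feasible sets. Table 1 lists the differences.

| Step | Wu et al. (2024) | This paper |
|---|---|---|
| Decomposition | Eight terms, four risks | Two risks, each compared with the return gap |
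| Critic approximation | Inside the constraint set | None |
| Change of policy | $L_1$ contraction (needs $\gamma\mathcal C<1$), Neumann series | The identity behind Lemma 5.1 |
| Empirical Bellman constraint | Lemma B.8, stated without proof | Proved through Lemma 5.2 |
| Dependence | Bernstein inequality for $\mathcal C$-mixing | Definition of mixing |

*Table 1: The two proofs compared.*

The contributions are as follows.

- The bound is proved with only three external inputs: a pseudodimension bound, a packing bound and an approximation theorem. None concerns RL or dependent data.
- The comparator may be the best network policy or the best Hölder policy. Both definitions occur in the source, and only the second needs the approximation theorem.
- The theorem is shown to require a link between the mixing seminorm and the losses, and a sufficient link is given.

**Technical Contribution.** (1) One telescoping identity controls both the choice of critic and the change of policy. (2) One maximal inequality controls both the objective and the Bellman constraint. (3) Observations are replaced by independent copies inside the supremum, so sample-based covers suffice.

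## 2 Related Works

**Offline RL.** The closest work is Wu et al. (2024). Their objective comes from Cheng et al. (2022), and their empirical Bellman error from Antos et al. (2008). The identity used below is known. It is a form of the performance difference lemma (Kakade and Langford 2002; Xie and Jiang 2020), it underlies the analysis of Cheng et al. for independent data, and it appears inside the proof of Lemma B.7 of Wu et al. The simplification comes from applying it first, before any error decomposition.

**Approximation and Generalization in Deep Learning.** As in the source, network complexity is bounded by Bartlett et al. (2019) and approximation error by Jiao et al. (2023). The maximal inequality is the offset symmetrization argument of Liang et al. (2015), reproved here. Duan et al. (2021) obtain fast rates for Bellman errors by localization, and Chen et al. (2026) use offsets in offline RL.

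**Additional Related Works.** Hang and Steinwart (2017) prove the Bernstein inequality used in the source. The substitute given here combines the classical reduction to well-separated observations (see Yu 1994) with Lindeberg's replacement method. Lampert et al. (2018) also compare suprema over Lipschitz functions with their independent counterparts. Halgryn et al. (2026) study deep Q-learning under the related notion of $\tau$-mixing.

## 3 Preliminaries

### 3.1 Reinforcement Learning

**Markov Decision Processes.** Let $\mathcal S\times\mathcal A\subseteq[0,1]^d$. The process has initial state $s_0$, transition kernel $p$, discount $\gamma\in(0,1)$ and rewards in $[0,R_{\max}]$. Put $V=R_{\max}/(1-\gamma)$.

A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$ and normalized discounted occupancy measure $\rho^\pi$. Candidate policies are identified with their densities relative to a fixed probability measure $\nu$ on $\mathcal A$, such as the uniform one. Write
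$$f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad \mathcal T^\pi f(s,a)=\mathbb E[r+\gamma f(s',\pi)\mid s,a].$$
Then $\mathcal T^\pi Q^\pi=Q^\pi$ and $\mathbb E_{\rho^\pi}r=(1-\gamma)J(\pi)$.

**Offline RL.** The letter $\mu$ denotes both the behavior policy and its occupancy measure. The dataset $\mathcal D$ consists of $n\ge3$ tuples $Z_i=(s_i,a_i,r_i,s_i')$. Each has law $P$, under which $(s,a)\sim\mu$ and $(r,s')$ is drawn from the environment. Let $P_n$ be the empirical measure, and write $Ph=\int h\,dP$.

**Definition 3.1 (Concentrability).** Set $\mathcal C(\pi)=\|d\rho^\pi/d\mu\|_\infty\in[1,\infty]$. For a set of policies, $\mathcal C$ is the supremum over the set.

### 3.2 Feed-Forward Deep Neural Networks

Let $\mathcal{NN}_1$ and $\mathcal{NN}_2$ be families of ReLU networks with width at most $\mathcal W\ge d$ and at most $\mathcal L\ge1$ hidden layers.

The source does not fix how a network is normalized into a policy, so the following convention is used. A network $g$ is *admissible* if $0\le g\le B$ on $\mathcal S\times\mathcal A$ and $\int g(s,\cdot)\,d\nu\ge\frac12$ for all $s$, where $B\ge1$. It defines the policy
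$$\pi_g(a|s)=\frac{g(s,a)}{\int g(s,\cdot)\,d\nu}.$$
Members of $\mathcal{NN}_1$ are admissible, and $\Pi_\theta=\{\pi_g:g\in\mathcal{NN}_1\}$.

For an integer $k\ge0$ and $k<\zeta\le k+1$, let $\mathcal H^\zeta$ be the Hölder ball on $[0,1]^d$. Its members have all partial derivatives of order at most $k$ bounded by $B$, and those of order $k$ are $(\zeta-k)$-Hölder with constant $B$. (The source writes $s$ for $k$.)

Three published facts are used.

**(F1)** (Bartlett et al. 2019.) A ReLU architecture with $U$ parameters and $L$ layers has pseudodimension $O(UL\log U)$. Each $\mathcal{NN}_i$ lies in one fully connected architecture, so its pseudodimension is $O(v)$, where
$$v=\mathcal W^2\mathcal L^2\log(2\mathcal W\mathcal L).$$

**(F2)** (Haussler 1995.) Let a class of $[0,1]$-valued functions have pseudodimension at most $v'$. For every probability measure $Q$ and $0<t\le1$, it contains a $t$-net in $L_1(Q)$ with at most $\mathrm e(v'+1)(2\mathrm e/t)^{v'}$ elements.

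**(F3)** (Jiao et al. 2023, Corollary 3.1.) Let $M,N$ be positive integers. Each member of $\mathcal H^\zeta$ is within uniform distance $19B(k+1)^2d^{k+(\zeta\vee1)/2}(NM)^{-2\zeta/d}$ of a ReLU network with width $38(k+1)^23^dd^{k+1}N\lceil\log_28N\rceil$ and depth $21(k+1)^2M\lceil\log_28M\rceil+2d$.

## 4 Main Results

### 4.1 Adversarial Offline RL

Let $\Pi$ be a policy class and $\mathcal F$ a class of functions $\mathcal S\times\mathcal A\to[0,V]$. For a pair $(\pi,f)$, define four functions of a tuple $(s,a,r,s')$:
$$\begin{aligned}
\ell&=f(s,a)-f(s,\pi), & y&=r+\gamma f(s',\pi),\\
e&=f(s,a)-\mathcal T^\pi f(s,a), & \Lambda&=(f(s,a)-y)^2-(\mathcal T^\pi f(s,a)-y)^2.
\end{aligned}$$
The population and empirical Bellman errors are
$$\mathcal E_\mu(\pi,f)=Pe^2,\qquad \mathcal E_{\mathcal D}(\pi,f)=P_n(f-y)^2-\inf_{f'\in\mathcal F}P_n(f'-y)^2.$$
For $\epsilon\ge0$, the two risks are
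$$\begin{aligned}
\widetilde{\mathcal R}(\pi)&=\sup\{P\ell:\ f\in\mathcal F,\ \mathcal E_\mu(\pi,f)\le\epsilon\},\\
\widehat{\mathcal R}(\pi)&=\sup\{P_n\ell:\ f\in\mathcal{NN}_2\cap\mathcal F,\ \mathcal E_{\mathcal D}(\pi,f)\le\epsilon\}.
\end{aligned}$$

The estimator $\widehat\pi$ is any measurable minimizer of $\widehat{\mathcal R}$ over $\Pi_\theta$. The comparator $\widehat\pi^*$ minimizes $\widetilde{\mathcal R}$. Equation (3) of the source, to which its theorem refers, takes this minimum over $\Pi_\theta$, while its equation (1) takes it over $\Pi$. As in the source, these definitions presuppose nonempty feasible sets and the existence of minimizers.

Let $\widehat\pi^*_\delta$ be the set of policies whose densities are within $\delta$ of $\widehat\pi^*$ in the uniform norm.

### 4.2 Technical Assumptions

**Assumption 4.1 (Smoothness).** The densities in $\Pi$ and the functions in $\mathcal F$ belong to $\mathcal H^\zeta$.

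**Assumption 4.2 (Completeness).** $\mathcal T^\pi f\in\mathcal F$ whenever $\pi\in\Pi_\theta$ and $f\in\mathcal{NN}_2$.

**Assumption 4.3 (Mixing).** The sequence $(Z_i)$ is stationary and geometrically $\mathcal C$-mixing for a seminorm $\|\cdot\|$. That is, for all $i,j\ge1$ and every bounded measurable $u$ of finite seminorm,
$$\big|\mathbb E[u(Z_{i+j})\mid Z_1,\dots,Z_i]-Pu\big|\le c\exp(-bj^\eta)\,(\|u\|_\infty+\|u\|)\quad\text{a.s.}\tag{1}$$

By $L_1$–$L_\infty$ duality, (1) is the covariance definition used in the source. It is read for whole tuples, because the constraint involves $s'$.

Inequality (1) is useful only for functions of moderate seminorm. Call $0$, $\pm\ell/V$ and $-\Lambda/V^2$ the *losses*, where $\pi\in\Pi_\theta$ and $f\in\mathcal{NN}_2\cap\mathcal F$. An *envelope* is a finite maximum $\max_i(h_i-x_i)$, with losses $h_i$ and constants $x_i$ satisfying $\min_ix_i=0$.

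**Assumption 4.4 (Seminorm).** Every envelope has seminorm at most $A=\exp(\kappa\log^2n)$, for a constant $\kappa\ge0$.

*Remark 4.1.* This assumption is absent from the original statement, but the original proof uses more. Its Lemma B.3 applies the inequality of Hang and Steinwart to arbitrary bounded measurable functions, with their seminorm bound set to zero.

- For the zero seminorm, which covers independent and geometrically $\phi$-mixing data, Assumption 4.4 holds automatically. The weights are then unrestricted.
- For a Lipschitz or Hölder seminorm, $\|\max_i(h_i-x_i)\|\le\max_i\|h_i\|$. The assumption then only bounds the seminorms of the losses, as Hang and Steinwart also require.

Proposition 4.1 below shows that the assumption cannot be dropped.

### 4.3 Loss Consistency

Fix $0<\beta\le\zeta$ and put
$$\alpha=n^{-\frac{\beta}{d+2\beta}},\qquad w=n^{\frac d{2d+4\beta}},\qquad \Gamma=d^{k+(\zeta\vee1)/2}\,\alpha\,(\log n)^{2+1/\eta}.$$
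A network has *size $K$* if its width is at most $Kd^{k+1}w$ and its depth is at most $K\log n$. Below, $K_0=K_0(k)$ is the constant of Lemma 5.3.

**Theorem 4.1.** *Let Assumptions 4.1–4.4 hold, and let the networks in $\mathcal{NN}_1$ and $\mathcal{NN}_2$ have size $K\ge1$. Consider either of the following cases.*

*(a) $\widehat\pi^*$ minimizes over $\Pi_\theta$, and $\delta=0$.*

*(b) $\widehat\pi^*$ minimizes over $\Pi$, the family $\mathcal{NN}_1$ contains the admissible networks of size $K_0$, and $\delta$ is any radius for which $\widehat\pi^*_\delta$ meets $\Pi_\theta$.*

*If $\mathbb E\,\mathcal C(\widehat\pi)\le C$ and $\mathcal C(\widehat\pi^*_\delta)\le C$, then*
$$\mathbb E\big[\widetilde{\mathcal R}(\widehat\pi)-\widetilde{\mathcal R}(\widehat\pi^*)\big]\le\frac{K_1\sqrt C}{1-\gamma}\,R_{\max}\,d^{k+(\zeta\vee1)/2}\,n^{-\frac{\beta}{d+2\beta}}(\log n)^{2+\frac1\eta}+6\sqrt{C\epsilon},$$
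*where $K_1$ depends only on $k,B,K,b,c,\eta,\kappa$.*

The choice $\beta=\zeta^*$ gives Theorem 4.1 of Wu et al., whose notation suppresses the dependence on $\gamma$ and the mixing parameters. Their constants involve the random quantity $\mathcal C(\widehat\pi)$, and here a bound on its mean suffices. Case (b) uses only one network from $\mathcal{NN}_1$, the approximant of $\widehat\pi^*$ in Lemma 5.3. Smoothness of $\mathcal F$ is never used, so $\mathcal F$ may contain all $[0,V]$-valued networks.

**Proposition 4.1.** *Without Assumption 4.4, the bound is false for the Lipschitz seminorm. For every $n$ there is an instance satisfying Assumptions 4.1–4.3 in which some minimizer $\widehat\pi$ has expected excess risk at least $1/8$. These instances have $\epsilon=0$, networks of fixed width and depth, and the same values of $d,B,\gamma,R_{\max},b,c,\eta,C$.*

## 5 Proof

Divide rewards and critics by $V$, and $\epsilon$ by $V^2$. We may then assume $V=1$, so that $f$, $y$ and $\mathcal T^\pi f$ take values in $[0,1]$. The symbol $\lesssim$ hides constants with the same dependence as $K_1$. The lemmas are proved in Appendix A.

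### 5.1 Useful Lemmas

Define the return gap $G(\pi)=(1-\gamma)(J(\mu)-J(\pi))$.

**Lemma 5.1 (Return gap).** *For policies $\pi,\phi$ with $\mathcal C(\pi)<\infty$, and bounded measurable $f$,*
$$|P\ell-G(\pi)|\le\sqrt{\mathcal C(\pi)\,Pe^2},\qquad |G(\phi)-G(\pi)|\le\|\phi-\pi\|_\infty.$$

Thus all critics with a small Bellman error give nearly the same objective. Sampling enters through two quantities,
$$\Delta_1=\sup|P_n\ell-P\ell|,\qquad \Delta_2=\sup\,(P\Lambda-3P_n\Lambda)_+,$$
with suprema over $\pi\in\Pi_\theta$ and $f\in\mathcal{NN}_2\cap\mathcal F$.

**Lemma 5.2 (Sampling).** *For $1/n\le t\le1$, let $\omega^2=t+v\log(2/t)(\log n)^{2/\eta}/n$. Then $\mathbb E\Delta_1\lesssim\omega$ and $\mathbb E\Delta_2\lesssim\omega^2$.*

The last lemma is (F3) with its parameters chosen.

**Lemma 5.3 (Policy approximation).** *There are $K_0=K_0(k)$ and $c_0=c_0(k,B)\in(0,\frac12]$ with the following property. If $\Gamma\le c_0$, then $d\le\log n$, and each $\pi\in\Pi$ has an admissible network $g$ of size $K_0$ with $\|\pi_g-\pi\|_\infty\lesssim\Gamma$.*

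### 5.2 Main Proof

*Proof of Theorem 4.1.* The excess risk is at most $2$ and $C\ge1$, so we may assume $\Gamma\le c_0$.

Choose a nonrandom $\phi\in\Pi_\theta\cap\widehat\pi^*_\delta$ with $\|\phi-\widehat\pi^*\|_\infty\lesssim\Gamma$. In case (a), take $\phi=\widehat\pi^*$. In case (b), take any member of $\Pi_\theta\cap\widehat\pi^*_\delta$, and replace it by the policy of Lemma 5.3 if that is closer to $\widehat\pi^*$.

Since $\mathbb E[y\mid s,a]=\mathcal T^\pi f(s,a)$ and $\Lambda=e\,(f+\mathcal T^\pi f-2y)$,
$$P\Lambda=Pe^2,\qquad|\Lambda|\le2|e|.\tag{2}$$
By completeness, $f'=\mathcal T^\pi f$ is allowed in the infimum defining $\mathcal E_{\mathcal D}$, so $P_n\Lambda\le\mathcal E_{\mathcal D}(\pi,f)$. Every empirically feasible critic therefore has $Pe^2\le3\epsilon+\Delta_2$.

Apply Lemma 5.1 to each feasible critic and take suprema:
$$|\widetilde{\mathcal R}(\pi)-G(\pi)|\le\sqrt{\mathcal C(\pi)\epsilon},\tag{3}$$
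$$|\widehat{\mathcal R}(\pi)-G(\pi)|\le\Delta_1+\sqrt{\mathcal C(\pi)(3\epsilon+\Delta_2)}\qquad(\pi\in\Pi_\theta).\tag{4}$$
Because $\widehat{\mathcal R}(\widehat\pi)\le\widehat{\mathcal R}(\phi)$, inequality (4) gives
$$G(\widehat\pi)-G(\phi)\le2\Delta_1+\Big(\sqrt{\mathcal C(\widehat\pi)}+\sqrt{\mathcal C(\phi)}\Big)\sqrt{3\epsilon+\Delta_2}.$$
Add $G(\phi)-G(\widehat\pi^*)\le\|\phi-\widehat\pi^*\|_\infty$, use (3) at $\widehat\pi$ and $\widehat\pi^*$, and take expectations. By Cauchy–Schwarz and $2+2\sqrt3<6$,
$$\mathbb E\big[\widetilde{\mathcal R}(\widehat\pi)-\widetilde{\mathcal R}(\widehat\pi^*)\big]\le\|\phi-\widehat\pi^*\|_\infty+2\,\mathbb E\Delta_1+2\sqrt{C\,\mathbb E\Delta_2}+6\sqrt{C\epsilon}.\tag{5}$$

It remains to apply Lemma 5.2 with $t=\alpha^2\ge1/n$. From $w^2=n\alpha^2$, $d\le\log n$ and $\alpha\le\frac12$, we get
$$v\lesssim d^{2k+2}\,n\alpha^2\log^3n,\qquad \log\frac2t\le3\log\frac1\alpha\le\frac{3(k+1)\log n}{d}.$$
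Hence $\omega^2\lesssim d^{2k+1}\alpha^2(\log n)^{4+2/\eta}\le\Gamma^2$. The first three terms on the right of (5) are thus $\lesssim\sqrt C\,\Gamma$. Undoing the scaling by $V$ proves the theorem. ∎

## 6 Conclusion

The main bound of Wu et al. follows from the fact that the population and empirical risks are both close to the return gap. Critics enter only through their complexity and their Bellman error, and at most one policy has to be approximated. The mixing seminorm must be compatible with the losses. The low-dimensional variants in the source (its Theorems 4.2 and 4.3) are not treated here.

# Appendix

## A Proofs of the Lemmas

### A.1 Proof of Lemma 5.1

Fix $(\pi,f)$ and let $\pi'$ be any policy. Telescoping along a trajectory of $\pi'$ gives
$$\mathbb E_{\rho^{\pi'}}[e-\ell+r]=\mathbb E_{\rho^{\pi'}}[f(s,\pi)-\gamma f(s',\pi)]=(1-\gamma)f(s_0,\pi).$$
The right side does not depend on $\pi'$, and $\mathbb E_{\rho^\pi}\ell=0$. Comparing with the case $\pi'=\pi$ yields
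$$\mathbb E_{\rho^{\pi'}}\ell=(1-\gamma)\big(J(\pi')-J(\pi)\big)+\mathbb E_{\rho^{\pi'}}e-\mathbb E_{\rho^\pi}e.\tag{6}$$

For the first claim, take $\pi'=\mu$ and put $\varrho=d\rho^\pi/d\mu$. Then $P\ell-G(\pi)=P[(1-\varrho)e]$. Apply Cauchy–Schwarz, noting that $P(1-\varrho)^2=P\varrho^2-1\le\mathcal C(\pi)$.

For the second, take $\pi'=\phi$ and $f=Q^\pi$, so that $e=0$. Then (6) reads $G(\pi)-G(\phi)=\mathbb E_{\rho^\phi}[Q^\pi(s,\phi)-Q^\pi(s,\pi)]$. Since $0\le Q^\pi\le1$, its absolute value is at most $\|\phi-\pi\|_\infty$. ∎

### A.2 Proof of Lemma 5.2

Let $\mathcal G_1=\{\pm\ell\}$ and $\mathcal G_2=\{-\Lambda\}\cup\{0\}$, and set $\theta_1=1$, $\theta_2=\frac13$. Define
$$\Phi_i(z_1,\dots,z_m)=\sup_{h\in\mathcal G_i}\sum_{j=1}^m\big(h(z_j)-\theta_iPh\big).$$
Then $n\Delta_1=\Phi_1(Z_1,\dots,Z_n)$ and $n\Delta_2=3\Phi_2(Z_1,\dots,Z_n)$.

Let $\mathcal G$ consist of $0$ and all the functions $\pm\ell$ and $(3\Lambda-e^2)/7$. By (2), its members are bounded by $1$.

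**Step 1: covering.** For two pairs $(\pi_g,f)$ and $(\pi_{\tilde g},\tilde f)$, put $D=|f-\tilde f|+|g-\tilde g|/B$. Admissibility gives $\pi_g\le2B$ and $\int|\pi_g-\pi_{\tilde g}|\,d\nu\le4\int|g-\tilde g|\,d\nu$. So at every state $x$,
$$|f(x,\pi_g)-\tilde f(x,\pi_{\tilde g})|\le4B\int D(x,\cdot)\,d\nu.\tag{7}$$
Each of $\ell,e,\Lambda$ is a fixed polynomial in the four $[0,1]$-valued quantities $f(s,a)$, $f(s,\pi)$, $y$ and $\mathcal T^\pi f(s,a)$. It is therefore Lipschitz in them with an absolute constant.

Given a law $Q$ on tuples, let $\bar Q$ be the average of the laws of
$$(s,a),\quad(s,\bar a),\quad(s',\bar a),\quad(s'',\bar a),$$
where $s''\sim p(\cdot|s,a)$ and $\bar a\sim\nu$ is independent of the rest. By (7), corresponding members of $\mathcal G$ satisfy $Q|h-\tilde h|\lesssim\bar QD$.

Apply (F1) and (F2) to the functions $f$ and $g/B$ in $L_1(\bar Q)$. For every $Q$, this gives a $t$-net of $\mathcal G$ in $L_1(Q)$ with at most $\exp(H)$ elements, where $H\lesssim v\log(2/t)$ does not depend on $Q$.

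Inequality (7) also shows that the losses depend continuously on $(g,f)$ in the uniform norm. All classes here are thus separable in that norm, and the suprema are measurable.

**Step 2: independent data.** Let $X_1,\dots,X_m$ be independent with law $P$. We claim that for $0<\lambda\le1$,
$$\mathbb E\sup_{h\in\mathcal G}\sum_{j=1}^m\Big[Ph-h(X_j)-\lambda\big(Ph^2+h(X_j)^2\big)\Big]\le\frac H\lambda+6mt.\tag{8}$$

By Jensen's inequality, the left side can only increase if $Ph$ and $Ph^2$ are replaced by $h(X_j')$ and $h(X_j')^2$, for an independent copy $(X'_j)$. Swapping $X_j$ with $X_j'$ flips the linear part and preserves the quadratic part. With independent uniform signs $\sigma_j$, the left side is therefore at most
$$2\,\mathbb E\sup_{h\in\mathcal G}S_h,\qquad S_h=\sum_j\big[\sigma_jh(X_j)-\lambda h(X_j)^2\big].$$
Condition on $(X_j)$ and pass to a $t$-net for their empirical measure. This costs at most $(1+2\lambda)mt\le3mt$. For each $h$, the inequality $\cosh x\le\exp(x^2/2)$ gives $\mathbb E_\sigma\exp(2\lambda S_h)\le1$. Over the net, Jensen's inequality then gives
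$$\mathbb E_\sigma\max_hS_h\le\frac1{2\lambda}\log\sum_h\mathbb E_\sigma\exp(2\lambda S_h)\le\frac H{2\lambda}.$$
This proves (8).

For $h=(3\Lambda-e^2)/7$, (2) gives $|h|\le|e|$ and
$$P\Lambda-3\Lambda=7(Ph-h)-(Pe^2+e^2)\le7\Big[Ph-h-\tfrac17(Ph^2+h^2)\Big].$$
Apply (8) to the functions $\pm\ell$, and then with $\lambda=\frac17$ to these functions $h$ and to $0$:
$$\mathbb E\Phi_1(X_1,\dots,X_m)\le\frac H\lambda+6mt+2\lambda m,\qquad 3\,\mathbb E\Phi_2(X_1,\dots,X_m)\le49H+42mt.\tag{9}$$

**Step 3: dependent data.** Let $q$ be the least positive integer with $c\exp(-bq^\eta)(1+A)\le1/n$. Then $q\lesssim(\log n)^{2/\eta}$. Let $U_1,\dots,U_m$ be observations spaced $q$ apart, and take $(X_j)$ independent of the data. We claim that
$$\mathbb E\Phi_i(U_1,\dots,U_m)\le\mathbb E\Phi_i(X_1,\dots,X_m)+m/n.\tag{10}$$

By separability and monotone convergence, it suffices to treat finite $\mathcal G_i$. Fix $j$, and regard
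$$\Phi_i(U_1,\dots,U_{j-1},z,X_{j+1},\dots,X_m)$$
as a function of $z$. Up to an additive constant, it is an envelope $u_x(z)=\max_h(h(z)-x_h)$. The constant and the vector $x$ depend only on the other arguments.

We have $\|u_x\|_\infty\le1$ and $\|u_x\|\le A$. For each fixed $x$, (1) therefore shows that
$$\big|\mathbb E[u_x(U_j)\mid U_1,\dots,U_{j-1}]-Pu_x\big|\le1/n\quad\text{a.s.}$$
For a regular conditional law of $U_j$, this holds for all $x$ simultaneously, because $x\mapsto u_x$ is continuous in the uniform norm and rational $x$ are dense. Conditioning also on $X_{j+1},\dots,X_m$ does not change that law.

Thus replacing $U_j$ by $X_j$ changes the expectation by at most $1/n$. Doing so for $j=m,m-1,\dots,1$ proves (10).

Finally, split $\{1,\dots,n\}$ into its residue classes modulo $q$. A supremum of sums is at most the sum of the suprema, so (9) and (10) give
$$\mathbb E\Delta_1\le\frac{qH}{\lambda n}+2\lambda+6t+\frac1n,\qquad \mathbb E\Delta_2\le\frac{49qH}n+42t+\frac3n.$$
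Here $qH/n\lesssim\omega^2$ and $1/n\le t\le\omega^2$, which proves the bound on $\Delta_2$. For $\Delta_1$, take $\lambda=\omega$ if $\omega\le1$, and otherwise use $\Delta_1\le2$. ∎

### A.3 Proof of Lemma 5.3

Take $c_0\le9^{-2(k+1)}$. Since $\alpha\le\Gamma\le c_0$ and $\beta\le k+1$,
$$9^d\le\alpha^{-d/(2\beta)}=w\le\sqrt n.$$
In particular, $d\le\log n$ and $n\ge81$. Also $w\ge n^{1/(4k+6)}$, so $\log n=O_k(\sqrt w)$ and hence $3^d\log n=O_k(w)$.

Apply (F3) to $\pi$ with
$$N=\Big\lceil\frac{w}{3^d\log n}\Big\rceil,\qquad M=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil.$$
The resulting network $g_0$ has width $O_k(d^{k+1}(w+3^d\log n))=O_k(d^{k+1}w)$ and depth $O_k(\log n)$. Clipping to $[0,B]$ by $g=(g_0)_+-(g_0-B)_+$ adds one layer and does not increase the error. So $g$ has size $K_0(k)$.

Since $w^{-2\zeta/d}=\alpha^{\zeta/\beta}\le\alpha$,
$$(NM)^{-2\zeta/d}\le9^\zeta(\log\log n)^{2\zeta}\,\alpha=O_k(\alpha\log n).$$
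Therefore $\delta_0:=\|g-\pi\|_\infty=O_{k,B}(\Gamma)$. Decrease $c_0$ so that $\delta_0\le\frac12$. The mass $\int g(s,\cdot)\,d\nu$ is within $\delta_0$ of $1$, so $g$ is admissible and $\|\pi_g-\pi\|_\infty\le2(1+B)\delta_0$. ∎

## B Proof of Proposition 4.1

This section is not used in the proof of Theorem 4.1.

**The model.** Let $\tau=\exp(-2n)$, $\mathcal S=\{0,\tau\}$, $\mathcal A=\{0,1\}$, $s_0=0$ and $\gamma=\frac12$. Every transition leads to $\tau$, and the reward is $a/2$. Let $\nu$ and the behavior policy be uniform. Then $\mu$ is uniform on the four state-action pairs, and every policy has $\mathcal C\le2$.

Let $\Pi_\theta$ contain all policies. Three ReLU units applied to $s+2a$ can interpolate any density on these four points. Let $\Pi$ consist of the policy with density $2a$, and take
$$\mathcal{NN}_2=\mathcal F=\{(a+x)/2:\ 0\le x\le1\}.$$
Assumption 4.1 holds with $B=2$. Assumption 4.2 holds because $\mathcal T^\pi f=(a+f(\tau,\pi))/2$.

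**The data.** Cut the integers into blocks of length $2n$ with a uniformly random phase. Give each block an independent uniform state, and draw the actions independently and uniformly. The tuples $(s_i,a_i,a_i/2,\tau)$ are stationary with law $P$.

At lags $j\ge2n$, the left side of (1) vanishes. At smaller lags it is at most $\tau\operatorname{Lip}(u)\le\exp(-j)\operatorname{Lip}(u)$. So Assumption 4.3 holds with $b=c=\eta=1$.

**The risk.** Let $p_\pi(s)$ be the probability that $\pi$ plays action $1$ at $s$. The function $Q^\pi=(a+p_\pi(\tau))/2$ lies in $\mathcal F$ and satisfies both constraints with $\epsilon=0$. Every $f\in\mathcal F$ has $\ell=(a-p_\pi(s))/2$, so
$$\widetilde{\mathcal R}(\pi)=\tfrac12P[a-p_\pi(s)],\qquad\widehat{\mathcal R}(\pi)=\tfrac12P_n[a-p_\pi(s)].$$
The comparator always plays $1$. The policy that plays $1$ at observed states and $0$ elsewhere minimizes $\widehat{\mathcal R}$. With probability at least $\frac12$, the sample lies in a single block, and this policy then has excess risk $\frac14$. The excess risk is never negative, so its expectation is at least $\frac18$. ∎
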